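\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mE}{\mathcal E}
\newcommand{\mL}{\mathcal L}
\newcommand{\mP}{\mathcal P}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\mY}{\mathcal Y}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pd}{\partial}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Sharp thresholds for uniqueness and local convergence in a non-monotone
quadratic Mean Field Games model for the Langevin equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the quadratic Mean Field Games model for the Langevin equation and
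the alternating Hopf-Cole scheme which solves it when the local coupling $f$
decreases with the density $m$. For bounded couplings with two bounded
derivatives in $m$ and compactly supported initial densities, we measure the
lack of monotonicity by $\Lambda=T\sigma^{-2}\sup m\,\pd_mf$, where $T$ is the
horizon and $\sigma$ the noise intensity. We prove that the solution is unique
if $\Lambda\le1$ and that the scheme converges locally if
$\Lambda<\Lambda_*=\ln(1+\sqrt2)/\sqrt2$. Both constants are optimal in every
dimension. For each $\Lambda>\Lambda_*$ we construct smooth data for which the
scheme, with its usual initialization, oscillates forever. Convergence from any
bounded nonnegative initial guess is proved under stronger, explicit conditions.
\end{abstract}

\noindent
{\footnotesize \textbf{AMS-Subject Classification:} 35Q89, 35K40, 91A16, 65J15}.

\section{Introduction}
Mean Field Games (MFG) describe Nash equilibria in large populations of identical
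agents \cite{hcm,ll}. Much of the theory assumes that the agents dislike crowded
states. This monotonicity gives both uniqueness of the equilibrium and
convergence of algorithms. We ask how much of it is needed in the model of
Camilli \cite{C}.

In that model the state $Z=(X,V)\in\R^{2d}$ of an agent follows
\[
dX=V\,dt,\qquad dV=(-b(X)+\alpha)\,dt+\sigma\,dB,
\]
and the control $\alpha$ maximizes the expectation of
$\int_0^T[f(Z,m(t,Z))-\half|\alpha|^2]dt+u_T(Z_T)$, where $m$ is the density of
the population. If $u$ is the value function, the unknowns
$\phi=e^{u/\sigma^2}$, $\psi=me^{-u/\sigma^2}$ of \cite{G,gll} solve
\begin{align}
&\left\{\begin{array}{l}
\pd_t\phi+\frac{\sigma^2}{2}\Delta_v\phi-b\cdot D_v\phi+v\cdot D_x\phi
=-\frac1{\sigma^2}f(z,\phi\psi)\phi\\[3pt]
\phi(T)=e^{u_T/\sigma^2},
\end{array}\right.\label{eq:phi}\\
&\left\{\begin{array}{l}
\pd_t\psi-\frac{\sigma^2}{2}\Delta_v\psi-b\cdot D_v\psi+v\cdot D_x\psi
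=\frac1{\sigma^2}f(z,\phi\psi)\psi\\[3pt]
\psi(0)=m_0/\phi(0),
\end{array}\right.\label{eq:psi}
\end{align}
in $Q=(0,T)\times\R^{2d}$, with $z=(x,v)$. Let $\Phi(\psi)$ solve \eqref{eq:phi}
for given $\psi$, and let $\Psi(\phi)$ solve \eqref{eq:psi} for given $\phi$.
The scheme introduced by Gu\'eant \cite{G} for nondegenerate diffusions is
\begin{equation}\label{eq:scheme}
\phi^{(k+\half)}=\Phi(\psi^{(k)}),\qquad \psi^{(k+1)}=\Psi(\phi^{(k+\half)}).
\end{equation}
The main result of \cite{C} states that, for bounded $f\le0$ strictly decreasing
in $m$, the sequence starting from $\psi^{(0)}\equiv0$ converges in $L^2(Q)$ to
a solution. The proofs in \cite{C,G} use that $\Phi$ and $\Psi$ reverse the
order, a property which is lost for general $f$.

For kinetic MFG with local couplings, uniqueness is known in the monotone case
\cite{M} and under a joint smallness condition on the data in Sobolev norms
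\cite{agm}. For nondegenerate diffusions, uniqueness for short horizons and
examples with several solutions can be found in \cite{bf,bc}. Cirant and
Porretta \cite[Theorem 3.1]{cp} prove uniqueness on the torus when the
anti-monotonicity is below a threshold depending on bounds for $m$ and $Du$;
their result is aimed at long horizons and is not contained in ours. To our
knowledge, the optimal constants below are new, and \eqref{eq:scheme} has not
been analysed for non-monotone couplings.

We introduce the dimensionless numbers
\[
\Lambda=\frac T{\sigma^2}\sup m\,\pd_mf,\quad
\bar\Lambda=\frac T{\sigma^2}\sup|m\,\pd_mf|,\quad
\Omega=\frac T{\sigma^2}\sup|f(z,m)-f(z,m')|,
\]
with suprema over $z\in\R^{2d}$ and $m,m'\ge0$. The coupling is nonincreasing
exactly when $\Lambda=0$, and $\Lambda$ puts no limit on how fast $f$ may
decrease. We set
\[
\Lambda_*=\frac{\ln(1+\sqrt2)}{\sqrt2}=0.6232\dots
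\]
A solution $(\phi,\psi)$ is \emph{locally attracting} if there are $C>0$ and
$\rho<1$ such that
\[
\|\phi^{(k+\half)}-\phi\|_\infty+\|\psi^{(k+1)}-\psi\|_\infty
\le C\rho^k\|\psi^{(0)}-\psi\|_\infty\qquad\forall k\ge0
\]
for every $\psi^{(0)}\ge0$ close enough to $\psi$ in $L^\infty(Q)$. Our
assumptions \eqref{hyp:f}-\eqref{hyp:u} are those of \cite{C} without the sign
and the monotonicity of $f$. In addition we require two bounded derivatives of
$f$ in $m$, and compact support of $m_0$ in $x$ as well as in $v$.

\begin{theorem}\label{thm:pos}
Assume \eqref{hyp:f}-\eqref{hyp:u}. Then \eqref{eq:phi}-\eqref{eq:psi} has a
weak solution, and
\begin{itemize}
\item[(i)] if $\Lambda\le1$, the solution is unique;
\item[(ii)] if $\Lambda<\Lambda_*$, it is locally attracting;
\item[(iii)] if $\bar\Lambda<1/2$, or if $(8+4\Omega)\Lambda<1$, the sequence
\eqref{eq:scheme} converges to it in $L^2(Q)$ for every bounded
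$\psi^{(0)}\ge0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:neg}
Let $d\ge1$, $T,\sigma>0$ and $L>\Lambda_*$. There are smooth data satisfying
\eqref{hyp:f}-\eqref{hyp:u}, with $b\equiv0$, $f=f(z,m)\le0$ and
$\Lambda=\bar\Lambda=L$, such that
\begin{itemize}
\item[(i)] for $\psi^{(0)}\equiv0$, neither $\phi^{(k+\half)}$ nor
$\psi^{(k+1)}$ converges, even locally in measure;
\item[(ii)] there is a solution which is not locally attracting;
\item[(iii)] if $L>1$, there are at least three solutions.
\end{itemize}
\end{theorem}

Hence $1$ and $\Lambda_*$ are the exact thresholds for uniqueness and for local
convergence, and the convergence theorem of \cite{C} cannot be extended beyond
$\Lambda_*$. For $\Lambda_*<\Lambda\le1$ the system has exactly one solution,
and the scheme may fail to find it. We do not determine the exact threshold for
convergence from $\psi^{(0)}\equiv0$: in terms of $\bar\Lambda$, it lies in
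$[1/2,\Lambda_*]$. Nor do we treat local convergence at $\Lambda=\Lambda_*$.

The proofs represent solutions by measures on paths, as in the Schr\"odinger
problem \cite{L} and in the entropic formulation of MFG \cite{bcdn}. The
constant $\Lambda_*$ comes from a time dependent quadratic form for the
linearized scheme. The examples use two potential wells in which the dynamics
mixes quickly, so that the scheme reduces to a pair of ordinary differential
equations. Obtaining several solutions by breaking a symmetry is a known device
\cite{bf,bc}; here it works as soon as $\Lambda>1$.

\section{Well posedness of the system without monotonicity}
Throughout the paper $f:\R^{2d}\times\R\to\R$ is measurable and of class $C^2$
in $m$, $u_T$ is continuous and, for some $C_0,C_1>0$,
\begin{gather}
b,\ f,\ \pd_mf,\ \pd_m^2f\ \text{ are bounded},\label{hyp:f}\\
m_0\ \text{ is a bounded probability density with compact support},\label{hyp:m}\\
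-C_0(|v|^2+|x|+1)\le u_T(x,v)\le-C_1(|v|^2+|x|-1).\label{hyp:u}
\end{gather}
As in \cite{C}, weak solutions belong to the space $\mY$ of the
$g\in L^2_{t,x}H^1_v$ with $\pd_tg+v\cdot D_xg\in L^2_{t,x}H^{-1}_v$.

Adding constants to $f$ and $u_T$ only multiplies $\phi$ and $\psi$ by
reciprocal functions of time. The change of variables
$(t,x,v)=(\rho^2t',\sigma\rho^3x',\sigma\rho v')$ preserves the form of the
problem, the scheme and the numbers $\Lambda,\bar\Lambda,\Omega$. We may
therefore take $\sigma=1$ and choose $T$ freely.

We first recall the linear theory. By Girsanov's theorem, the uncontrolled
Langevin equation has a unique solution in law, and for $t>0$ the law of $Z_t$
is equivalent to Lebesgue measure. Let $S_t$ be its semigroup and $\PP_0$ its
law when $Z_0$ has density $m_0$. The adjoint $S_t^*$ is $S_t$ conjugated by
$v\mapsto-v$. For a potential $w\in L^\infty(Q)$ and a source $g$, the backward
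and forward equations read
\begin{equation}\label{eq:duh}
\begin{aligned}
\xi(t)&=S_{T-t}\xi(T)+\int_t^TS_{s-t}(w\xi+g)(s)\,ds,\\
\chi(t)&=S_t^*\chi(0)+\int_0^tS^*_{t-s}(w\chi+g)(s)\,ds,
\end{aligned}
\end{equation}
and are solved by the Feynman-Kac formula. For $L^2$ data these are the unique
solutions in $\mY$ given by \cite[Appendix A]{d}. This is classical for smooth
coefficients and follows in general by mollification, using the energy estimate
and the convergence of the Girsanov densities.

Let $\phi^w,\psi^w$ solve \eqref{eq:duh} with $g=0$, $\phi^w(T)=e^{u_T}$ and
$\psi^w(0)=m_0/\phi^w(0)$. Both belong to $L^2\cap L^\infty$, and $\psi^w>0$ for
$t>0$. The function $\phi^w$ is continuous and positive. It tends to zero as
$|z|\to\infty$, uniformly in $t$, because $Z$ stays at a distance bounded in
probability from the free motion. The probability measure
\[
d\PP^w=\frac{1}{\phi^w(0,Z_0)}\exp\Big(\int_0^Tw(t,Z_t)dt+u_T(Z_T)\Big)d\PP_0
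\]
is Markov, with marginals $m^w=\phi^w\psi^w$ and $m^w(0)=m_0$. The weak
solutions of \eqref{eq:phi}-\eqref{eq:psi} are exactly the couples
$(\phi^w,\psi^w)$ with
\[
w=\Gamma(w):=f(\cdot,m^w).
\]

For a function $p(t,z)$ we write $p_t=p(t,Z_t)$. Let $\xi=\phi^wp$ and
$\chi=\psi^wq$, with $p(T)$, $q(0)$ bounded. If $\xi,\chi$ solve \eqref{eq:duh}
with sources $\phi^wG$, $\psi^wH$, where $G,H$ are bounded, the Feynman-Kac
formula gives
\begin{equation}\label{eq:add}
p_t=\EE^w\Big[p_T+\int_t^TG_sds\,\Big|\,Z_t\Big],\qquad
q_t=\EE^w\Big[q_0+\int_0^tH_sds\,\Big|\,Z_t\Big].
\end{equation}
If they solve it with potential $w+U$ and no source, then
\begin{equation}\label{eq:mult}
p_t=\EE^w\big[p_Te^{\int_t^TU_sds}\,\big|\,Z_t\big],\qquad
q_t=\EE^w\big[q_0e^{\int_0^tU_sds}\,\big|\,Z_t\big].
\end{equation}

\begin{proposition}\label{prop:exist}
We have
\begin{itemize}
\item[(i)] For data, potentials and sources in a bounded subset of $L^\infty$,
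the solutions of \eqref{eq:duh} are locally equicontinuous, in $\{t<T\}$ and
$\{t>0\}$ respectively. If $\xi(T)=0$, this holds up to $t=T$.
\item[(ii)] $\Gamma$ has a fixed point in every nonempty convex invariant set
which is bounded in $L^\infty(Q)$ and closed in $L^1(Q,e^{-|z|}dtdz)$. In
particular, \eqref{eq:phi}-\eqref{eq:psi} has a weak solution.
\item[(iii)] $\Phi$ and $\Psi\circ\Phi$ are well defined $C^1$ maps of
$L^\infty(Q)$ into itself, with nonnegative values.
\end{itemize}
\end{proposition}
\begin{proof}
Let $S^0_t$ be the Gaussian semigroup corresponding to $b=0$. By Girsanov's
theorem and Pinsker's inequality, the kernels of $S_{\delta+t}$ and
$S^0_\delta S_t$ differ by at most $\|b\|_\infty\sqrt\delta$ in total variation.
The second kernel is continuous in total variation with respect to $(\delta,z)$,
$\delta>0$. Hence $(t,z)\mapsto S_t(z,\cdot)$ is continuous in total variation
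for $t>0$, which gives (i).

By (i) and the Arzel\`a-Ascoli theorem, $\Gamma$ maps bounded subsets of
$L^\infty$ to relatively compact subsets of the weighted $L^1$ space. It is
continuous on such sets by dominated convergence in the Feynman-Kac formula.
Schauder's theorem gives (ii), and the set $\{|w|\le\|f\|_\infty\}$ is invariant.

The nonlinearities in \eqref{eq:phi} and \eqref{eq:psi} are $C^1$ on $L^\infty$,
Lipschitz on bounded sets, and grow linearly in the unknown. Picard iteration
gives unique solutions. We have $\Phi(\psi)=\phi^w$ for some
$|w|\le\|f\|_\infty$, so $\Phi(\psi)(0)$ is bounded away from zero on the
support of $m_0$. Nonnegativity follows from the Feynman-Kac formula. The
linearized equations have the form \eqref{eq:duh}, hence are uniquely solvable,
and the implicit function theorem gives (iii).
\end{proof}

In the rest of this section and in the next one we take $T=1$, and we omit the
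variable $z$ in $f$. The definition of $\Lambda$ gives
\begin{equation}\label{eq:defect}
(f(a)-f(a'))(a-a')\le\Lambda(a-a')\ln(a/a')\qquad\forall a,a'>0.
\end{equation}
Let $J(\mu,\mu')=\int\ln\frac{d\mu}{d\mu'}\,d(\mu-\mu')$ be the symmetrized
relative entropy. The next proof is the Lasry-Lions computation \cite{ll}
written on path space.

\begin{proposition}\label{prop:uniq}
Let $w=\Gamma(w)$ and $\Lambda\le1$. For every $w'\in L^\infty(Q)$,
\begin{equation}\label{eq:stab}
(1-\Lambda)J(\PP^{w'},\PP^w)\le\iint_Q(w'-\Gamma(w'))(m^{w'}-m^w).
\end{equation}
Moreover, $w$ is the only fixed point of $\Gamma$.
\end{proposition}
\begin{proof}
Set $J=J(\PP^{w'},\PP^w)$ and $J_t=J(m^{w'}(t),m^w(t))$. Since the two measures
have the same initial law, $J=\iint(w'-w)(m^{w'}-m^w)$. By \eqref{eq:defect},
\begin{equation}\label{eq:J}
J\le\iint_Q(w'-\Gamma(w'))(m^{w'}-m^w)+\Lambda\int_0^1J_t\,dt.
\end{equation}
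Relative entropy decreases under restriction to a smaller $\sigma$-field. Hence
$J_t\le J$, and \eqref{eq:stab} follows.

On the $\sigma$-field generated by $(Z_s)_{s\le t}$, the logarithm of
$d\PP^{w'}/d\PP^w$ equals $\int_0^t(w'-w)_sds+p_t-p_0$, where
$p=\ln(\phi^{w'}/\phi^w)$ is bounded and continuous. Therefore $J_t\to0$ as
$t\to0$, and $\int_0^1J_tdt<J$ unless $J=0$. If $w'=\Gamma(w')$, then
\eqref{eq:J} forces $J=0$. Thus $m^{w'}=m^w$ and $w'=w$.
\end{proof}

\section{Convergence of the iterative scheme}
We fix a solution $(\phi,\psi)$ and set $m=\phi\psi$, $w=f(m)$, $\EE=\EE^w$.
When bounded functions satisfy \eqref{eq:add}, we say that $p$ is
\emph{backward with rate $G$} and that $q$ is \emph{forward with rate $H$}.
Constants are both backward and forward, with rate zero. The linear case of the
following result is Nelson's product rule \cite{N}.

\begin{proposition}\label{prop:calc}
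Let $p,q$ be as above and $s<t$. Let $\Theta$ be convex and $C^1$ near a compact
convex set containing the values of its argument.
\begin{itemize}
\item[(i)] If $p\ge0$ is scalar and $q$ is vector valued, then
\[
\EE[p\,\Theta(q)]\Big|_s^t\le\int_s^t\EE[p\,D\Theta(q)\cdot H-G\,\Theta(q)]\,dr.
\]
If $\Theta$ is linear, equality holds without any sign condition on $p$.
\item[(ii)] If $q\ge0$ is scalar and $p$ is vector valued, then
\[
\EE[q\,\Theta(p)]\Big|_s^t\ge\int_s^t\EE[H\,\Theta(p)-q\,D\Theta(p)\cdot G]\,dr.
\]
\end{itemize}
\end{proposition}
\begin{proof}
By the Markov property, $p_t+\int_0^tG$ is a martingale and $q_t+\int_t^1H$ is a
martingale in reversed time. We multiply
$\Theta(q_t)\le\Theta(q_s)+D\Theta(q_t)\cdot(q_t-q_s)$ by $p_t$ and take
expectations, obtaining
\[
\EE[p\,\Theta(q)]\Big|_s^t\le\int_s^t\EE[p_tD\Theta(q_t)\cdot H_r-G_r\Theta(q_s)]\,dr.
\]
Bounded martingales are continuous in $L^2$ outside a countable set of times.
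Summing over partitions with mesh tending to zero gives (i). Reversing time
gives (ii).
\end{proof}

We now linearize the scheme. Set $\ell=m\,\pd_mf(m)$, a bounded function with
$\ell\le\Lambda$, and let $\chi\in L^\infty(Q)$. Then $\xi=D\Phi(\psi)\chi$
solves the backward equation with potential $w+\ell$, source
$\pd_mf(m)\phi^2\chi$ and $\xi(1)=0$. By the Feynman-Kac formula,
\begin{equation}\label{eq:xi}
|\xi|\le C\|\chi\|_\infty\phi .
\end{equation}
Next, $D(\Psi\circ\Phi)(\psi)\chi$ solves the forward equation with potential
$w+\ell$, source $\pd_mf(m)\psi^2\xi$ and initial datum
$-\psi(0)\xi(0)/\phi(0)$. Hence it has the form $\psi q$ with $q$ bounded. If
$\chi=\psi c$ with $c$ bounded, we write $q=\mL c$. In this case $p=\xi/\phi$
and $q$ satisfy \eqref{eq:add} with
\begin{equation}\label{eq:lin}
G=\ell(p+c),\qquad p_1=0,\qquad H=\ell(p+q),\qquad q_0=-p_0 .
\end{equation}

\begin{proposition}\label{prop:local}
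If $\Lambda<\Lambda_*$, the operator $D(\Psi\circ\Phi)(\psi)$ has spectral
radius less than one in $L^\infty(Q)$.
\end{proposition}
\begin{proof}
The map $\chi\mapsto\xi$ is compact, by Proposition \ref{prop:exist}(i),
\eqref{eq:xi} and the decay of $\phi$ at infinity. It is therefore enough to
exclude complex eigenvalues $1/\nu$ with $0<|\nu|\le1$. An eigenfunction has the
form $\psi q$ with $q$ bounded, and \eqref{eq:lin} holds with $c=\nu q$. We show
that $q=0$.

Consider a function
\[
\mE(t)=\EE\big[a_1(t)|p_t|^2-a_2(t)|q_t|^2+\operatorname{Re}(a_3(t)p_t\bar q_t)\big]
\]
with smooth coefficients and $a_1,a_2\ge0$. Proposition \ref{prop:calc},
applied to each of the three terms, shows that $\mE(1)-\mE(0)$ is at least the
integral of the formal derivative of $\mE$, computed with $p'=-G$, $q'=H$.
Moreover $\mE(1)\le0$, because $p_1=0$.

Let first $\nu\ne1$. Choose $\omega$ with $\omega^2=1-\nu$ and
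$\kappa:=\operatorname{Re}\omega\in(0,\sqrt2]$. Set
\[
\eta^\pm=p+(1\pm\omega)q,\qquad
\mE(t)=\EE\big[e^{2\kappa\Lambda_*t}|\eta^-_t|^2-e^{-2\kappa\Lambda_*t}|\eta^+_t|^2\big].
\]
Here $a_1=2\sinh(2\kappa\Lambda_*t)\ge0$ and
$a_2=e^{-2\kappa\Lambda_*t}|1+\omega|^2-e^{2\kappa\Lambda_*t}|1-\omega|^2$.
The convex function $y\mapsto e^{\Lambda_*y}$ coincides with $1+y$ at $y=0$ and
$y=\sqrt2$. Hence $e^{\kappa\Lambda_*t}\le1+\kappa\le|1+\omega|$, and
\[
e^{\kappa\Lambda_*t}|1-\omega|\le|1-\omega^2|=|\nu|\le1\le e^{-\kappa\Lambda_*t}|1+\omega|.
\]
Thus $a_2\ge0$. Since $\eta_0^\pm=\pm\omega q_0$, we have $\mE(0)=0$. By
\eqref{eq:lin}, the formal derivative of $\eta^\pm$ is
$-G+(1\pm\omega)H=\pm\omega\ell\eta^\pm$. Therefore
\[
0\ge2\kappa\int_0^1\EE\Big[(\Lambda_*-\ell)
\big(e^{2\kappa\Lambda_*t}|\eta^-|^2+e^{-2\kappa\Lambda_*t}|\eta^+|^2\big)\Big]dt .
\]
It follows that $\eta^+=\eta^-=0$, so $q=0$.

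If $\nu=1$, we take
$\mE(t)=\EE[t|p_t+q_t|^2-\operatorname{Re}((p_t+q_t)\bar q_t)]$. Then $a_1=t$,
$a_2=1-t$ and $\mE(0)=0$. Since $G=H=\ell(p+q)$, we obtain
$0\ge\int_0^1\EE[(1-\ell)|p+q|^2]dt$. Hence $p+q=0$, then $G=0$, and finally
$p=q=0$.
\end{proof}

Step 2 of the next proof is the ascent identity familiar from Sinkhorn type
algorithms (see \cite{bcdn}). Without monotonicity its dissipation has no sign,
and Step 1 compensates for this.

\begin{proposition}\label{prop:global}
Let $\psi^{(0)}\ge0$ be bounded.
\begin{itemize}
\item[(i)] If $\bar\Lambda<1/2$, then
$\|\ln(\phi^{(k+\half)}/\phi)\|_\infty+\|\ln(\psi^{(k+1)}/\psi)\|_\infty\le C(2\bar\Lambda)^k$.
\item[(ii)] If $(8+4\Omega)\Lambda<1$, then
$(\phi^{(k+\half)},\psi^{(k+1)})\to(\phi,\psi)$ in $L^2(Q)$.
\end{itemize}
\end{proposition}
\begin{proof}
Set $p^k=\ln(\phi^{(k+\half)}/\phi)$ and $q^k=\ln(\psi^{(k+1)}/\psi)$. By
\eqref{eq:mult}, $|p^k|\le\Omega(1-t)$ and $|q^k|\le\Omega(1+t)$. Let $x_k,y_k$
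be the least constants such that $|p^k|\le x_k(1-t)$ and $|q^k|\le y_k(1+t)$.
Since $|f(a)-f(a')|\le\bar\Lambda|\ln(a/a')|$, formula \eqref{eq:mult} gives,
for $k\ge1$,
\[
|p^k|\le2\bar\Lambda\max(x_k,y_{k-1})(1-t),\qquad
|q^k|\le x_k+2\bar\Lambda\max(x_k,y_k)\,t .
\]
If $2\bar\Lambda<1$, this implies $y_k\le x_k\le2\bar\Lambda y_{k-1}$, and (i)
follows.

To prove (ii), we set
\[
\mu_{2k}=\phi^{(k+\half)}\psi^{(k)},\qquad
\mu_{2k+1}=\phi^{(k+\half)}\psi^{(k+1)},\qquad w_j=f(\mu_j).
\]
Thus $e^{p^k}$ is backward with rate $(w_{2k}-w)e^{p^k}$, and $e^{q^k}$ is
forward with rate $(w_{2k+1}-w)e^{q^k}$. For $j\ge1$ the ratios $\mu_j/m$ lie
between two positive constants. For $j\ge2$, by \eqref{eq:mult},
$d_j=\ln(\mu_j/\mu_{j-1})$ satisfies $|d_j|\le2\Omega\le N:=1+2\Omega$.

Let $F(a)=\int_0^af$, $\kl(a|a')=a\ln(a/a')-a+a'$ and
\[
\beta(a|a')=\Lambda\kl(a|a')-F(a)+F(a')+f(a')(a-a').
\]
Then $\beta\ge0$, because $\Lambda a\ln a-F(a)$ is convex. We write
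$\beta_j=\beta(\mu_j|\mu_{j-1})$, $\kl_j=\kl(\mu_j|\mu_{j-1})$,
$K_j(t)=\int\kl_j(t)\,dz$ and $\Sigma_n=\sum_{j=3}^n\sup_tK_j$. For $j\ge2$,
both $K_j$ and $\iint\beta_j$ are bounded uniformly in $j$.

\emph{Step 1.} For odd $j\ge3$, Proposition \ref{prop:calc}(i) with
$\Theta=\kl$ gives $K_j(t)\le K_j(0)+\int_0^t\!\int R_j$, where
\[
R_j=(w_j-w_{j-1})\mu_jd_j+(w_{j-1}-w_{j-2})(\mu_j-\mu_{j-1}).
\]
For even $j\ge4$ we have $K_j(1)=0$, and Proposition \ref{prop:calc}(ii) gives
$K_j(t)\le\int_t^1\!\int R_j$. The second term of $R_j$ equals
\[
\beta_j+\beta_{j-1}-\beta(\mu_j|\mu_{j-2})+\Lambda(\mu_j-\mu_{j-1})d_{j-1}.
\]
We have $\kl_j=\mu_jE(d_j)$ with $E(y)=e^{-y}-1+y$. This function satisfies
$y^2\le(2+|y|)E(y)$ and $NE(y)\le E(Ny)$ for all $y$, and $E(-y)\le2E(y)$ for
$|y|\le1$. By \eqref{eq:defect}, the first term of $R_j$ is at most
$\Lambda\mu_jd_j^2\le\Lambda(2+N)\kl_j$. Young's inequality
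$(a-a')y\le\kl(a|a')+a'E(-y)$, with $y=d_{j-1}/N$, gives
$(\mu_j-\mu_{j-1})d_{j-1}\le N\kl_j+2\kl_{j-1}$. Summing over $j$,
\begin{equation}\label{eq:step1}
\Sigma_n\le C+\sum_{j\text{ odd}}K_j(0)+2\sum_j\iint\beta_j+(4+2N)\Lambda\Sigma_n,
\end{equation}
where $3\le j\le n$ and $C$ does not depend on $n$.

\emph{Step 2.} By Proposition \ref{prop:calc}, $M_j(t)=\int\mu_j(t)\,dz$
satisfies $M_j'=(-1)^{j+1}\int(w_j-w_{j-1})\mu_j$. Since $M_{2k-1}(0)=1$ and
$M_{2k}(1)=M_{2k-1}(1)$, for $k\ge2$ we get
\[
K_{2k+1}(0)-\EE[q^k_0-q^{k-1}_0]=M_{2k}(0)-1=\sum_{j=2k-1}^{2k}\iint(w_j-w_{j-1})\mu_j .
\]
With $\Pi(a)=af(a)-F(a)$, we have $|\Pi(a)|\le Ca$ and
\[
(w_j-w_{j-1})\mu_j=\Pi(\mu_j)-\Pi(\mu_{j-1})-\beta_j+\Lambda\kl_j .
\]
The terms containing $q^k$ and $\Pi$ telescope. Therefore
\[
\sum_{j\text{ odd}}K_j(0)+\sum_j\iint\beta_j\le C+\Lambda\Sigma_n .
\]
With \eqref{eq:step1}, this gives $\Sigma_n\le C+(8+4\Omega)\Lambda\Sigma_n$.
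Hence $\Sigma_n$ is bounded.

\emph{Step 3.} It follows that $d_j$ and $w_j-w_{j-1}$ tend to zero in
$L^1(m\,dtdz)$. The functions $\psi^{w_{2k}}$ and $\psi^{(k+1)}$ have the same
initial datum, and their potentials are $w_{2k}$ and $w_{2k+1}$. By
\eqref{eq:mult}, $(m^{w_{2k}}-\mu_{2k+1})/m\to0$ in $L^1(m\,dtdz)$. Hence
$w_{2k}-\Gamma(w_{2k})\to0$ in the same space. Since $m^{w_{2k}}\le Cm$,
\eqref{eq:stab} and Pinsker's inequality give $m^{w_{2k}}\to m$ in $L^1(Q)$.
Thus $w_j\to w$ and, by \eqref{eq:mult}, $p^k,q^k\to0$ in $L^1(m\,dtdz)$. Since
$m>0$ in $Q$, dominated convergence gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Existence and (i) are contained in Propositions \ref{prop:exist} and
\ref{prop:uniq}. By Proposition \ref{prop:local}, if $\Lambda<\Lambda_*$ the
$C^1$ map $\Psi\circ\Phi$ is a contraction near $\psi$ for an equivalent norm,
which gives (ii). Since $\phi,\psi\in L^2(Q)$, Proposition \ref{prop:global}
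gives (iii).
\end{proof}

\section{Optimality of the thresholds}
In this section $b\equiv0$, $\sigma=1$, $T=n^3$ and $t_0=n^{5/2}$, where $n$ is
a large integer. Let $\gamma(z)$ be the probability density proportional to
$e^{-2|z|^2}$. It is invariant for the linear equation
\begin{equation}\label{eq:OU}
dX=V\,dt,\qquad dV=-(2V+X)\,dt+dB,
\end{equation}
whose drift matrix has $-1$ as its only eigenvalue. The two wells are centered
at $z^\pm=(\pm ne_1,0)$, and we set $\gamma^\pm=\gamma(\cdot-z^\pm)$ and
$\eps=\sgn X^1_T$. A function is called even if it is invariant under
$z\mapsto-z$.

\begin{proposition}\label{prop:wells}
There are smooth even functions $m_0$, $u_T$ satisfying
\eqref{hyp:m}-\eqref{hyp:u} and a smooth, even, bounded potential $W(z)$, all
depending on $n$, with the following property. Under $\PP^W$, the law of
\[
\big(Z_0,\ \eps,\ (Z_t-z^\eps)_{t_0\le t\le T}\big)
\]
is at total variation distance $o(1)$, as $n\to\infty$, from the product of
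$m_0$, the uniform law on $\{\pm1\}$ and the law of the stationary solution of
\eqref{eq:OU}.
\end{proposition}
\begin{proof}
Let $\vartheta$ be smooth and odd, with $y\le\vartheta(y)\le1$ on $[0,1]$ and
$\vartheta=1$ on $[1,\infty)$. The field $g(y)=-y+n\vartheta(y_1)e_1$ is the
gradient of an even function $\mathcal U$ on $\R^d$. Let $\QQ$ be the law of
\[
dX=V\,dt,\qquad dV=(g(X+V)-V)\,dt+dB,
\]
where $Z_0$ has a smooth even density $m_0$ supported in a ball of radius at
most $1/2$ around the origin. We first prove the statement for $\QQ$.

The process $Y=X+V$ satisfies $dY=g(Y)dt+dB$, and $\dot X=Y-X$. Let $\tau$ be
the first time when $|Y^1|=n$, and let $\eps'=\sgn Y^1_\tau$. Since
$y_1g_1(y)\ge0$ for $|y_1|\le n$, It\^o's formula for $(Y^1)^2$ shows that
$\tau$ has expectation at most $n^2$. The probability that $\eps'=1$ is a
continuous function of $Y^1_0$, equal to $1/2$ at zero. We take the support of
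$m_0$ so small that on it this probability is within $1/n$ of $1/2$.

Up to time $\tau$ we have $|X^1|\le n$ and $|V^1|\le2n$. The other coordinates
solve \eqref{eq:OU} and, given $Z_0$, are independent of $\tau$. Hence, with
probability $1-o(1)$, we have $\tau\le t_0-n$ and $|Z_\tau-z^{\eps'}|\le5n$.

After $\tau$, the process $Z-z^{\eps'}$ coincides with a solution of
\eqref{eq:OU} as long as $|Y^1-\eps'n|<n-1$. For that solution $Y^1-\eps'n$ is
an Ornstein-Uhlenbeck process started at zero, whose supremum over a time $n^3$
is $O(\sqrt{\ln n})$ in probability. So the two processes coincide up to time
$T$, and $\eps=\eps'$, with probability $1-o(1)$. Finally, the Gaussian law at a
time $t\ge n$ of a solution of \eqref{eq:OU} started in $\{|z|\le5n\}$ is at
total variation distance $o(1)$ from $\gamma$. The strong Markov property at
$\tau$ gives the statement for $\QQ$.

It remains to approximate $\QQ$. The drift of $V$ is $D_v\bar u$, with
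$\bar u=\mathcal U(x+v)-\half|v|^2$. By the formulas of Girsanov and It\^o,
\[
\frac{d\QQ}{d\PP_0}=\exp\Big(\bar u(Z_T)-\bar u(Z_0)+\int_0^T\bar w(Z_t)dt\Big),
\]
where $\bar w=-\half\Delta_v\bar u-\half|D_v\bar u|^2-v\cdot D_x\bar u$. Let
$0\le\zeta\le1$ be smooth, even and compactly supported, with $\{\zeta=1\}$ a
closed ball $K$. We set
\[
W=\zeta\bar w-M(1-\zeta),\qquad
u_T=\zeta\bar u-(1-\zeta)\big(|v|^2+\sqrt{1+|x|^2}\big).
\]
As $M\to\infty$, the variable $D=\exp(u_T(Z_T)-\bar u(Z_0)+\int_0^TW)$ converges
boundedly to $d\QQ/d\PP_0$ on the paths contained in $K$, and to zero on the
others. Choosing first $K$ and then $M$, we get
$\|D-d\QQ/d\PP_0\|_{L^1(\PP_0)}\le1/n$. The density of $\PP^W$ is
$D/\EE_0[D|Z_0]$, and its $L^1$ distance from $D$ is
$\EE_0|1-\EE_0[D|Z_0]|\le1/n$. Subtracting a constant from $u_T$ gives
\eqref{hyp:u} and does not change $\PP^W$.
\end{proof}

We fix $L>\Lambda_*$ and a smooth odd function $h$ with $0\le h'\le L$,
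$h(y)=Ly$ on $[-1,1]$ and $h$ constant on $[2,\infty)$. The coupling is
\begin{equation}\label{eq:coupling}
f(z,m)=W(z)+\frac1T\,h\Big(\ln\frac m{\bar m(z)}\Big),\qquad
\bar m=\frac{\gamma^++\gamma^-}2+\frac1n,
\end{equation}
extended to $m\le0$ by the value $W+h(-2)/T$. It is smooth, it satisfies
\eqref{hyp:f}, and $\Lambda=\bar\Lambda=L$.

As $n\to\infty$ the scheme is described by the following maps. For
$c\in C([0,1])$, let $p=\mP(c)$ and $q=\mQ(c)$ solve
\begin{equation}\label{eq:ode}
-p'=h(p+c),\quad p(1)=0,\qquad q'=h(p+q),\quad q(0)=-p(0).
\end{equation}
Let $\theta>0$ solve $\theta\tanh\theta=L$, and set $c_*(s)=\cosh(\theta s)$.
The condition $L>\Lambda_*$ is equivalent to $\sinh\theta>1$.

\begin{proposition}\label{prop:ode}
We have
\begin{itemize}
\item[(i)] The maps $\mP$ and $\mQ$ are odd. If $c_1\le c_2$, then
$\mP(c_1)\le\mP(c_2)$ and $\mQ(c_1)\ge\mQ(c_2)$.
\item[(ii)] For $\delta>0$ small enough,
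\[
\mP(\delta c_*)(s)=\delta\sinh\theta\,\sinh(\theta(1-s)),\qquad
\mQ(\delta c_*)=-(\sinh\theta)^2\,\delta c_* .
\]
\end{itemize}
\end{proposition}
\begin{proof}
Oddness is clear. By comparison for scalar differential equations, $p$ increases
with $c$, and so does $h(p+c)$. The sum $y=p+q$ solves $y'=h(y)-h(p+c)$,
$y(0)=0$, so it decreases with $c$. Hence $q=y-p$ decreases too. The functions
in (ii) solve \eqref{eq:ode} with $h(y)=Ly$, as one checks using
$L\cosh\theta=\theta\sinh\theta$. For small $\delta$ the arguments of $h$ remain
in $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
We show that the data of Proposition \ref{prop:wells} and the coupling
\eqref{eq:coupling} have the required properties for large $n$. The theorem then
follows by rescaling and subtracting constants from $f$ and $u_T$.

For a function $U$ on $Q$ with $|U|\le\|h\|_\infty$, we set
$\bar U^\pm(s)=\int U(sT,z)\gamma^\pm(z)dz$, $s\in[0,1]$. For bounded random
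variables, $\xi\approx\xi'$ means that $\EE^W|\xi-\xi'|\to0$ as $n\to\infty$,
uniformly in $U$, in the times involved and in the iteration index.

For the stationary solution of \eqref{eq:OU}, the covariance of two functions of
$Z_t$ and $Z_{t'}$ bounded by $\|h\|_\infty$ tends to zero uniformly as
$|t-t'|\to\infty$. Since $t_0/T\to0$, Proposition \ref{prop:wells} gives
\begin{equation}\label{eq:av}
\frac1T\int_{sT}^{s'T}U_t\,dt\approx\int_s^{s'}\bar U^\eps,\qquad
\EE^W[\eps|Z_0]\approx0 .
\end{equation}
For $t\ge t_0$ it also gives
\begin{equation}\label{eq:av2}
\EE^W[\eps|Z_t]\approx\eps,\qquad
\bar U^\pm(t/T)\approx\EE^W[U_t\,|\,\eps=\pm1],
\end{equation}
and $\|m^W(t)-\half(\gamma^++\gamma^-)\|_{L^1}=o(1)$. Consequently
$r=\ln(m^W/\bar m)$ satisfies
\begin{equation}\label{eq:r}
r_t\to0\quad\text{in $\PP^W$-probability, uniformly for }t\in[t_0,T].
\end{equation}

\emph{Proof of (i).} We write $\phi^{(k+\half)}=\phi^We^{p^k}$ and
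$\psi^{(k+1)}=\psi^We^{q^k}$. Their potentials are $W+G^k/T$ and $W+H^k/T$, with
\[
G^k=h(r+p^k+q^{k-1}),\qquad H^k=h(r+p^k+q^k),
\]
except that $G^0=h(-2)$. All these functions are even, so their averages in the
two wells coincide and we omit the sign $\pm$. Set
\[
\bar p^k(s)=\int_s^1\bar G^k,\qquad
\bar q^k(s)=-\bar p^k(0)+\int_0^s\bar H^k,\qquad \bar q^{-1}\equiv-2 .
\]
By \eqref{eq:mult} and \eqref{eq:av}, $p^k_{sT}\approx\bar p^k(s)$ and
$q^k_{sT}\approx\bar q^k(s)$. By \eqref{eq:av2} and \eqref{eq:r},
\[
\bar G^k=h(\bar p^k+\bar q^{k-1})+o(1),\qquad
\bar H^k=h(\bar p^k+\bar q^k)+o(1)
\]
in $L^1(0,1)$. For $k=0$ the first identity is exact, since $\bar p^0\le0$.
Gronwall's lemma gives
\[
\bar p^k=\mP(\bar q^{k-1})+o(1),\qquad \bar q^k=\mQ(\bar q^{k-1})+o(1),
\]
uniformly in $s$ and $k$.

Fix $\delta$ as in Proposition \ref{prop:ode}, with $\delta c_*\le2$. Assume
that $(-1)^{k-1}\bar q^{k-1}\ge\delta c_*$, which is true for $k=0$. Then
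\[
(-1)^k\bar q^k\ge(\sinh\theta)^2\delta c_*-o(1),\qquad
(-1)^{k-1}\bar p^k\ge\mP(\delta c_*)-o(1).
\]
Since $\sinh\theta>1$ and $c_*\ge1$, the induction closes for all $n$ larger
than a number independent of $k$. Hence, for large $n$, the averages
$T^{-1}\iint p^km^W$ and $T^{-1}\iint q^km^W$ alternate in sign and stay away
from zero. The functions $p^k,q^k$ are uniformly bounded, so neither sequence
converges locally in measure.

\emph{Proof of (iii).} We write $\Gamma(W+U/T)=W+\hat U/T$, that is,
$\hat U=h(r+\ln(m^{W+U/T}/m^W))$. Set $I=T^{-1}\int_0^TU_tdt$ and
$D(U)=\int_0^1(\bar U^+-\bar U^-)$. For $t\ge t_0$, \eqref{eq:av} and
\eqref{eq:av2} give
\begin{equation}\label{eq:ratio}
\frac{m^{W+U/T}}{m^W}(t,Z_t)=\EE^W\Big[\frac{e^I}{\EE^W[e^I|Z_0]}\,\Big|\,Z_t\Big]
\approx1+\eps\tanh\frac{D(U)}2 .
\end{equation}
Therefore $D(\hat U)=\varphi(D(U))+o(1)$, where
\[
\varphi(y)=h\big(\ln(1+\tanh\tfrac y2)\big)-h\big(\ln(1-\tanh\tfrac y2)\big).
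\]
The function $\varphi$ is nondecreasing and $\varphi(1/2)=L/2$. If $L>1$ and $n$
is large, the closed convex set $\{|U|\le\|h\|_\infty,\ D(U)\ge1/2\}$ is thus
invariant under $U\mapsto\hat U$. It contains $\|h\|_\infty\sgn x_1$, so
Proposition \ref{prop:exist}(ii) gives a fixed point in it. Its reflection is a
fixed point with $D\le-1/2$. Finally, for every $L$, the even functions with
$|U|\le\|h\|_\infty$ form an invariant set, which contains a fixed point with
$D=0$.

\emph{Proof of (ii).} Let $(\phi,\psi)$ be the even solution just found, and
let $\EE$ be the expectation under its path measure. The density of this measure
with respect to $\PP^W$ is bounded uniformly in $n$. We have
$\ell=T^{-1}h'(r+\ln(m/m^W))\in[0,L/T]$. By \eqref{eq:r} and \eqref{eq:ratio},
\begin{equation}\label{eq:ell}
\int_0^T\EE|\ell_t-L/T|\,dt=o(1).
\end{equation}
On bounded real functions consider the nonnegative form
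$\langle c,c'\rangle=\int_0^T\EE[\ell cc']dt$, with seminorm $\|\cdot\|$. Let
$(p,q)$ and $(p',q')$ correspond to $c$ and $c'$ through \eqref{eq:lin}, now on
$[0,T]$. Proposition \ref{prop:calc}, applied to $\EE[p'q]$, gives
\[
\langle\mL c,c'\rangle=\langle p,p'\rangle-\EE[p_0p'_0].
\]
Hence $\mL$ is symmetric.

We take $c(t)=c_*(t/T)$. By \eqref{eq:ell}, Gronwall's lemma in \eqref{eq:add}
and the explicit solution in Proposition \ref{prop:ode}(ii),
\[
\sup_t\EE\big|(\mL c)_t+(\sinh\theta)^2c(t)\big|=o(1).
\]
For large $n$ we therefore have $\|c\|>0$ and $\|\mL c\|\ge\lambda\|c\|$ with
$\lambda>1$. Symmetry gives $\|\mL^kc\|^2\le\|\mL^{k-1}c\|\,\|\mL^{k+1}c\|$, and
so $\|\mL^kc\|\ge\lambda^k\|c\|$. On the other hand,
\[
\|\mL^kc\|^2=\iint_Q\pd_mf(m)\,\phi^2(\psi\mL^kc)^2\le C\|\psi\mL^kc\|_\infty^2 .
\]
If the solution were locally attracting, taking $\psi^{(0)}=\psi(1+\delta c)$
and letting $\delta\to0$ would give $\|\psi\mL^kc\|_\infty\to0$ as
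$k\to\infty$, a contradiction.
\end{proof}

\end{document}
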